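# A SHORT PROOF OF THE SET-VALUED KY FAN INEQUALITY ON SELF-SEGMENT-DENSE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of C.-L. Zhang's minimax inequality for set-valued mappings on a compact convex set, under his lower semicontinuity conditions and with proper cone-quasiconcavity assumed only on a self-segment-dense subset. The proof uses elementary topology and calculus, and it applies quasiconcavity to just two points at a time. Zhang's equilibrium theorem on compact domains and his variational inequality follow as applications.

*2020 Mathematics Subject Classification.* Primary 49J35; Secondary 47H10, 90C47.

*Keywords.* Minimax inequality, self-segment-dense set, set-valued mapping, equilibrium problem.

## 1. Introduction and preliminaries

The minimax inequality of Ky Fan [5] is a basic existence tool for games, equilibrium problems, and variational inequalities. Set-valued versions have been obtained by several authors (see, e.g., [15]). László and Viorel [10] showed that, in equilibrium theorems of this kind, convexity need only be assumed on a self-segment-dense subset $D$ of the domain. László [8] treated vector-valued problems, and Jafari [7] considered quasi-self-segment-dense sets. C.-L. Zhang [14, Theorem 2.1] gave the corresponding minimax inequality for set-valued mappings into an ordered Banach space.

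Zhang's proof combines Fan's Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [4], a semicontinuity criterion from [1], and a density lemma [10, Lemma 3.1]. The last result, proved by induction, says that $D$ meets every polytope with vertices in $D$ in a dense subset. His proof also applies quasiconcavity to convex combinations of arbitrarily many points, although it is assumed only for two. Since $D$ need not be convex, the many-point property does not follow from the hypotheses (see Example 2.4).

The argument closest to ours is László's first proof of [8, Theorem 3.1], which concerns single-valued cone-convex maps. It uses a partition of unity and Brouwer's theorem, in the manner of Browder [3]. It then needs the same density lemma, together with a many-point convexity condition that is assumed there.

We keep the partition of unity and remove both the density lemma and the many-point condition. The new step is to consider the set of points $x\in D$ that violate the desired inequality *for all $y\in D$ in one fixed neighborhood of the fixed point*. By the two-point hypothesis, this set has convex closure. It must therefore meet the neighborhood, which gives a violation on the diagonal. The only fixed point statement needed is Lemma 1.4, which we prove directly, so neither the KKM lemma nor Brouwer's theorem is assumed.

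In what follows, $X$ and $V$ are real Hausdorff topological vector spaces. This includes the setting of [14], where $X$ is locally convex and $V$ is a Banach space. A pointed closed convex cone $C\subset V$ orders $V$: we write $v\le w$ when $w-v\in C$. The cone is *strongly minihedral* if each nonempty subset of $V$ with an upper bound has a least upper bound. Set-valued mappings have nonempty values, and $\sup_x G(x)$ stands for $\sup\bigcup_x G(x)$.

**Definition 1.1** ([10, Definition 2.2]). A subset $D$ of a convex set $X_0\subset X$ is *self-segment-dense* in $X_0$ if it is dense in $X_0$ and
$$[a,b]\subset\operatorname{cl}\big([a,b]\cap D\big),\quad \forall a,b\in D.$$

In [14, Definition 1.18], the ambient set is misprinted for $D$ in this intersection. The citation there and [14, Remark 1.19] show that Definition 1.1 is intended.

**Definition 1.2** ([14, Definitions 1.1 and 1.5]). Let $D\subset X_0\subset X$ and $G:X_0\to2^V$.

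(i) $G$ is *lower semicontinuous* at $x\in X_0$ if each open set that meets $G(x)$ also meets $G(x')$ for all $x'$ in some neighborhood of $x$ in $X_0$. It is lower semicontinuous *on* a subset of $X_0$ if this holds at each point of that subset.

(ii) $G$ is *properly cone-quasiconcave* on $D$ if, whenever $a,b\in D$ and $z\in[a,b]\cap D$,
$$G(a)\subset G(z)-C\qquad\text{or}\qquad G(b)\subset G(z)-C.$$

*Remark 1.3.* We use smooth partitions of unity in the following standard form (see [6, Section 1.4]). Let a compact set $P\subset\mathbb R^n$ be the union of relatively open sets $O_1,\dots,O_m$. Then there are smooth, compactly supported functions $\varphi_i\ge0$ on $\mathbb R^n$ such that $\varphi_i=0$ on $P\setminus O_i$ and $\sum_i\varphi_i\le1$, with equality on $P$.

The next lemma is a smooth case of Brouwer's theorem. Its proof adapts the polynomial argument of Milnor [12] and Rogers [13]. For related uses of the change of variables formula, see [2] and [11].

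**Lemma 1.4.** *Every $C^1$ map $g:\mathbb R^n\to\mathbb R^n$ with compact support has a fixed point.*

*Proof.* Replacing $g(u)$ by $g(ru)/r$ with $r$ large, we may assume that the support and the range of $g$ lie in the Euclidean ball $Q=\{u:|u|\le1/2\}$. Put $f_t(u)=u-tg(u)$. For each $k\in\mathbb N$,
$$J_k(t)=\int_Q\big(1-|f_t(u)|^2\big)^k\det f_t'(u)\,du$$
is a polynomial in $t$.

Let $|t|\sup\|g'\|<1$. Then $\det f_t'>0$, and $f_t$ is a bijection of $\mathbb R^n$ because $u\mapsto v+tg(u)$ is a contraction for each $v$. Being the identity outside $Q$, it maps $Q$ onto $Q$. A change of variables gives $J_k(t)=J_k(0)$, so the polynomial $J_k$ is constant.

If $g$ has no fixed point, then $2\delta\le|f_1|^2\le1$ on $Q$ for some $\delta\in(0,1/4)$. Hence
$$(1-\delta)^k\operatorname{vol}\{u:|u|^2\le\delta\}\le J_k(0)=J_k(1)\le(1-2\delta)^k\int_Q|\det f_1'(u)|\,du,$$
which is false for large $k$. □

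## 2. The minimax inequality for set-valued mappings

We first prove an inclusion, of which the minimax inequality is a special case.

**Theorem 2.1.** *Let $D$ be self-segment-dense in a nonempty compact convex set $X_0\subset X$. Suppose that $F:X_0\times X_0\to2^V$ has the following properties.*

(i) *$F(x,\cdot)$ is lower semicontinuous on $X_0$ for every $x\in D$.*

(ii) *$F(\cdot,y)$ is properly cone-quasiconcave on $D$ for every $y\in D$.*

(iii) *$F(\cdot,y)$ is lower semicontinuous on $X_0\setminus D$ for every $y\in X_0$.*

*Let $B\subset V$ be a closed set such that $B-C\subset B$ and $F(z,z)\subset B$ for all $z\in D$. Then some $y_0\in X_0$ satisfies*
$$F(x,y_0)\subset B,\quad\forall x\in X_0.$$

*Proof.* Suppose not. Then for each $y\in X_0$ some $F(x,y)$ meets the open set $V\setminus B$. By (iii) and the density of $D$, we can take $x\in D$. Thus the sets
$$U(x)=\{y\in X_0:F(x,y)\not\subset B\},\quad x\in D,$$
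cover $X_0$, and they are open in $X_0$ by (i). Choose a finite subcover $U(x_1),\dots,U(x_m)$. After a translation, we may assume that $x_1=0$.

Identify the span of the $x_i$ with $\mathbb R^n$, and let $P=\operatorname{conv}\{x_1,\dots,x_m\}$. Take $\varphi_i$ as in Remark 1.3 for $O_i=P\cap U(x_i)$. Since $0\in P$, the map $g=\sum_i\varphi_ix_i$ sends $\mathbb R^n$ into $P$. By Lemma 1.4, it has a fixed point $p\in P$. With $I=\{i:\varphi_i(p)>0\}$, we have
$$p\in\operatorname{conv}\{x_i:i\in I\}\qquad\text{and}\qquad p\in W:=\bigcap_{i\in I}U(x_i).$$

Now define
$$A=\{x\in D:F(x,y)\not\subset B\text{ for all }y\in W\cap D\}.$$
If $a,b\in A$ and $z\in[a,b]\cap D$, then $z\in A$. Otherwise $F(z,y)\subset B$ for some $y\in W\cap D$, and (ii) would put $F(a,y)$ or $F(b,y)$ inside $B-C\subset B$. Definition 1.1 therefore gives $[a,b]\subset\operatorname{cl}A$ for all $a,b\in A$. By the continuity of $(a,b)\mapsto ta+(1-t)b$, the same holds for all $a,b\in\operatorname{cl}A$. So $\operatorname{cl}A$ is convex.

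Since $x_i\in A$ for $i\in I$, it follows that $p\in\operatorname{cl}A$. The neighborhood $W$ of $p$ in $X_0$ thus contains a point $z\in A$. Taking $x=y=z$ in the definition of $A$ gives $F(z,z)\not\subset B$, a contradiction. □

**Corollary 2.2** (Zhang [14, Theorem 2.1]). *Let $X_0$, $D$, and $F$ be as in Theorem 2.1, with conditions* (i)–(iii)*, and let $C$ be strongly minihedral. Assume also that*

(iv) *$\bigcup_{x\in X_0}F(x,x)$ has an upper bound.*

*Then there is $y_0\in X_0$ for which both suprema below exist and*
$$\sup_{x\in X_0}F(x,y_0)\le\sup_{x\in X_0}F(x,x).$$

*Proof.* By (iv), $\beta=\sup_{x\in X_0}F(x,x)$ exists. Theorem 2.1 with $B=\beta-C$ gives $y_0$ such that $\beta$ is an upper bound of $\bigcup_{x\in X_0}F(x,y_0)$. This set then has a supremum, which is at most $\beta$. □

*Remark 2.3.* (a) Condition (iv) of [14, Theorem 2.1] asks for upper boundedness of $F$ throughout $X_0\times X_0$, and is used there to make the suprema exist. Our condition (iv) says only that the right-hand side exists. Thus Corollary 2.2 contains Zhang's theorem in full.

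(b) The elementary passage from segments in $\operatorname{cl}A$ to the convexity of $\operatorname{cl}A$ also occurs in [9, Lemma 2.12], where it is applied to epigraphs.

(c) An argument of the strength of Lemma 1.4 cannot be avoided, because Corollary 2.2 implies Brouwer's theorem. Indeed, for $D=X_0\subset\mathbb R^n$ and a continuous map $h:X_0\to X_0$, take $F(x,y)=\{\langle h(y)-y,x-y\rangle\}$ and then put $x=h(y_0)$.

The proof in [14] uses the following property: if $x_1,\dots,x_m\in D$ and $z\in D\cap\operatorname{conv}\{x_1,\dots,x_m\}$, then
$$F(x_i,z)\subset F(z,z)-C\quad\text{for some }i. \tag{2.1}$$
The next example, which is not needed for our proof, shows that (2.1) can fail under the hypotheses of the theorem.

**Example 2.4.** Let $X_0\subset\mathbb R^2$ be the triangle with vertices $x_1=(0,0)$, $x_2=(1,0)$, and $x_3=(0,1)$. Call a line *rational* if it contains two distinct points of $\mathbb Q^2$. Put $R=X_0\cap\mathbb Q^2$, and let $S$ consist of the points of $X_0$ that lie on no rational line. There are only countably many rational lines, so $S\ne\emptyset$.

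The dense set $D=R\cup S$ is self-segment-dense. Indeed, if $a,b\in R$, then $[a,b]\cap R$ is dense in $[a,b]$. A segment with an endpoint in $S$ meets each rational line at most once, so all but countably many of its points lie in $S$.

Let $V=\mathbb R$ and $C=[0,\infty)$, and define the bounded mapping
$$F(x,y)=\begin{cases}[0,1],&x\in R,\\ \{0\},&x\in X_0\setminus R.\end{cases}$$
Condition (i) is clear. Every value of $F$ contains $0$, which gives (iii), and also gives (ii) when an endpoint lies in $S$. If $a,b\in R$, then $[a,b]\cap D\subset R$, so (ii) holds in this case too. However, for $z\in S$,
$$F(x_i,z)=[0,1]\not\subset(-\infty,0]=F(z,z)-C,\quad i=1,2,3.$$

## 3. Applications

Two further results of [14] come from other choices of $B$. The first concerns a set-valued vector equilibrium problem.

**Corollary 3.1** (Zhang [14, Theorem 2.6]). *Let $X_0$, $D$, and $F$ be as in Theorem 2.1, with conditions* (i)–(iii)*. Suppose that $\operatorname{int}C\ne\emptyset$ and that $F(z,z)\subset V\setminus\operatorname{int}C$ for all $z\in D$. Then some $y_0\in X_0$ satisfies*
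$$F(x,y_0)\subset V\setminus\operatorname{int}C,\quad\forall x\in X_0.$$

*Proof.* The set $B=V\setminus\operatorname{int}C$ is closed, and $B-C\subset B$ because $\operatorname{int}C+C\subset\operatorname{int}C$. Apply Theorem 2.1. □

The second is the variational inequality of [14, Theorem 3.1], here without the assumptions of strong minihedrality and upper boundedness. Write $L(X,V)$ for the space of continuous linear maps from $X$ to $V$, and set $\langle E,x\rangle=\{\ell(x):\ell\in E\}$ for $E\subset L(X,V)$.

**Corollary 3.2.** *Let $D$ be self-segment-dense in a nonempty compact convex set $X_0\subset X$, and let $T:X_0\to2^{L(X,V)}$. Suppose that the mapping $x\mapsto\langle Tx,x-y\rangle$ is*

(i) *properly cone-quasiconcave on $D$ for every $y\in D$;*

(ii) *lower semicontinuous on $X_0\setminus D$ for every $y\in X_0$.*

*Then some $y_0\in X_0$ satisfies*
$$\langle Tx,x-y_0\rangle\subset-C,\quad\forall x\in X_0.$$

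*Proof.* The mapping $F(x,y)=\langle Tx,x-y\rangle$ is lower semicontinuous in $y$, since each $\ell\in Tx$ is continuous. Moreover, $F(z,z)=\{0\}$. Apply Theorem 2.1 with $B=-C$. □
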